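# On the Discernibility of Topology Changes in Homogeneous Multi-Agent Systems: A Resolvent Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article considers networks of identical linear agents, with state matrix $A$ and coupling matrix $B$, whose full state is measured. Fattore and Valcher proved that, for connected undirected graphs and under a spectral assumption, a topology change is discernible modulo synchronization if and only if it is dynamically discernible for the elementary consensus model. Their assumption amounts to requiring that no eigenvalue be shared by all the matrices $A-sB$. Under the same assumption, we give a short proof that starts from the definitions and uses only the difference of the two Laplacian resolvents and the Cayley–Hamilton theorem. The proof determines the whole indiscernible subspace and applies to arbitrary directed graphs, including those with non-diagonalizable Laplacians. We then use the same computation to obtain a necessary and sufficient condition when the assumption fails, and specialize it to the modification of a single edge.

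## 1 Introduction

Distributed algorithms depend on the graph over which the agents communicate, so it is important to know whether a change in that graph can be seen in the state trajectories. A change is invisible from those initial states that produce the same trajectory in the nominal and in the modified network. Such states are called *indiscernible*.

In [1], Battistelli and Tesi studied these states for identical linear agents on undirected graphs, with the aim of describing them through the Laplacian alone. Roy and Xue [7] showed by an example that this is not always possible. They proposed to add the requirement that the matrices $A-\lambda B$, for distinct Laplacian eigenvalues $\lambda$, have disjoint spectra. They also suggested that *network-invariant modes* might lead to a fuller treatment.

These modes were introduced in [9] for the dual problem of controllability. In our notation they are the eigenvalues common to all the matrices $A-sB$. For diagonalizable network matrices, [9] shows that controllability reduces to a condition on the graph when there are no such modes. The argument rests on the linear independence of eigenvectors of a matrix pencil. General controllability criteria for networks of linear systems are given in [8].

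Directed networks are treated in [4], where discernibility is characterized through generalized eigenvectors. In [6], the definition of discernibility for consensus networks is adjusted so as to disregard the consensus states, which are indiscernible for every topology change.

The work closest to ours is that of Fattore and Valcher [2]. They introduce *dynamical discernibility* for the consensus model and *discernibility modulo synchronization* for multi-agent systems (MASs). Their main equivalence [2, Theorem 21] states that the two properties coincide for connected undirected graphs, under an assumption that amounts to the absence of network-invariant modes. The proof turns both properties into Popov–Belevitch–Hautus (PBH) rank tests in an eigenbasis of the Laplacian. It then compares the tests by means of a spectral shift and a lemma on independent eigenvectors. The authors note that the argument extends to diagonalizable Laplacians, and leave the non-diagonalizable case open.

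In this article we prove the equivalence directly, under the same assumption on $(A,B)$ and with no assumption on the graphs. Take a trajectory common to the two networks and multiply it by the difference of the two Laplacian resolvents at a point $s$. The resulting signal evolves according to $A-sB$, but it can only contain modes of the network. For large $s$ these two sets of modes are disjoint, so the signal is zero. Expanding in powers of $1/s$ gives precisely the definition of indiscernibility for the consensus model. No eigenvectors, canonical forms or observability tests are needed.

Section 2 recalls the definitions. Section 3 contains the main theorem and its proof. Section 4, which is not needed for that proof, deals with agents that do have network-invariant modes, and Subsection 4.1 considers a single edge. Section 5 concludes.

**Notation.** We write $\mathbb Z_+$ for the nonnegative integers, $[h,k]$ for $\{h,\dots,k\}$, $\sigma(M)$ for the spectrum of $M$, $\mathbf 1_N$ for the all-one vector and $e_h$ for the $h$-th canonical vector. The Kronecker product is $\otimes$.

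Every $x\in\mathbb R^{Nn}$ has a unique expression $x=\sum_{h=1}^n u_h\otimes e_h$ with $u_h\in\mathbb R^N$. We call $u_1,\dots,u_n$ the *slices* of $x$. The slices of $(M\otimes I_n)x$ are $Mu_1,\dots,Mu_n$. For a subspace $\mathcal U\subseteq\mathbb R^N$, the symbol $\mathcal U\otimes\mathbb R^n$ denotes the set of vectors whose slices all lie in $\mathcal U$.

The Laplacian of a directed graph on $N$ nodes with nonnegative weight matrix $\mathcal W$ is $\mathcal L=\operatorname{diag}(\mathcal W\mathbf 1_N)-\mathcal W$, so that $\mathcal L\mathbf 1_N=0$.

## 2 Topology changes in consensus models and in MASs

Let $\mathcal L$ and $\bar{\mathcal L}$ be the Laplacians of a network of $N\ge2$ agents before and after a topology change $\mathcal L\to\bar{\mathcal L}$. Given $A,B\in\mathbb R^{n\times n}$, the nominal and the modified MAS are

$$x(k+1)=\Phi x(k),\qquad \Phi:=I_N\otimes A-\mathcal L\otimes B,\tag{1}$$

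$$\bar x(k+1)=\bar\Phi\bar x(k),\qquad \bar\Phi:=I_N\otimes A-\bar{\mathcal L}\otimes B.\tag{2}$$

For two real square matrices of the same size, the *indiscernible subspace* is

$$\mathcal I(M,\bar M):=\{x:\ M^kx=\bar M^kx,\ \forall k\in\mathbb Z_+\}.$$

**Definition 1** ([2]). The topology change $\mathcal L\to\bar{\mathcal L}$ is *dynamically discernible* if $\mathcal I(\mathcal L,\bar{\mathcal L})=\operatorname{span}(\mathbf 1_N)$. The systems (1) and (2) are *discernible modulo synchronization* if $\mathcal I(\Phi,\bar\Phi)$ coincides with $\operatorname{span}(\mathbf 1_N)\otimes\mathbb R^n$, the subspace of *synchronized* states.

**Definition 2** ([9]). A number $\mu\in\mathbb C$ is a *network-invariant mode* of $(A,B)$ if $\mu\in\sigma(A-sB)$ for every $s\in\mathbb C$, namely if $\det(A-sB-\mu I_n)$ is the zero polynomial in $s$.

## 3 Discernibility in the absence of network-invariant modes

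**Assumption 1.** The pair $(A,B)$ has no network-invariant mode.

**Theorem 3.** *Let Assumption 1 hold, and let $\mathcal L,\bar{\mathcal L}$ be the Laplacians of any two directed graphs on $N$ nodes. Then*

$$\mathcal I(\Phi,\bar\Phi)=\mathcal I(\mathcal L,\bar{\mathcal L})\otimes\mathbb R^n.\tag{3}$$

*In particular, the systems (1) and (2) are discernible modulo synchronization if and only if the topology change $\mathcal L\to\bar{\mathcal L}$ is dynamically discernible.*

*Proof.* ($\supseteq$) Expanding the $k$-th powers gives $\Phi^k=\sum_\ell\mathcal L^\ell\otimes C_{k,\ell}$ and $\bar\Phi^k=\sum_\ell\bar{\mathcal L}^\ell\otimes C_{k,\ell}$, where $C_{k,\ell}$ is the coefficient of $s^\ell$ in $(A-sB)^k$. Hence $\Phi^k$ and $\bar\Phi^k$ agree on $u\otimes z$ for all $u\in\mathcal I(\mathcal L,\bar{\mathcal L})$ and $z\in\mathbb R^n$.

($\subseteq$) Let $x_0\in\mathcal I(\Phi,\bar\Phi)$, and let $x(k)=\Phi^kx_0=\bar\Phi^kx_0$ be the common trajectory. For large real $s$, set

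$$D(s):=(sI_N-\mathcal L)^{-1}-(sI_N-\bar{\mathcal L})^{-1}=\sum_{\ell\ge0}\frac{\mathcal L^\ell-\bar{\mathcal L}^\ell}{s^{\ell+1}}.\tag{4}$$

By (1) and (2),

$$x(k+1)-\big(I_N\otimes(A-sB)\big)x(k)=\big((sI_N-\mathcal L)\otimes B\big)x(k)=\big((sI_N-\bar{\mathcal L})\otimes B\big)x(k).$$

Both $(sI_N-\mathcal L)^{-1}\otimes I_n$ and $(sI_N-\bar{\mathcal L})^{-1}\otimes I_n$ map this vector to $(I_N\otimes B)x(k)$, so their difference $D(s)\otimes I_n$ maps it to zero. This means that $y(k):=(D(s)\otimes I_n)x(k)$ satisfies

$$y(k+1)=\big(I_N\otimes(A-sB)\big)y(k).$$

Consequently, for every polynomial $p$,

$$(D(s)\otimes I_n)\,p(\Phi)\,x_0=\big(I_N\otimes p(A-sB)\big)\,(D(s)\otimes I_n)\,x_0.\tag{5}$$

Choose $p(\xi)=\prod_i(\xi-\mu_i)$ to be the characteristic polynomial of $\Phi$. The left-hand side of (5) vanishes by the Cayley–Hamilton theorem. By Assumption 1,

$$\det p(A-sB)=\prod_i\det(A-sB-\mu_iI_n)$$

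is a nonzero polynomial in $s$. Therefore $(D(s)\otimes I_n)x_0=0$ for all large $s$. Comparing the coefficients of the powers of $1/s$ in (4), we get $\big((\mathcal L^\ell-\bar{\mathcal L}^\ell)\otimes I_n\big)x_0=0$ for every $\ell$. So every slice of $x_0$ belongs to $\mathcal I(\mathcal L,\bar{\mathcal L})$.

This proves (3), and the equivalence follows from Definition 1. ∎

We now check that Theorem 3 contains the results of [2] at full strength. For connected undirected graphs, cases i), ii) and iii) below are, respectively, Theorem 21, Corollary 23 and Proposition 20 of that paper.

**Corollary 4.** *Let $\mathcal L,\bar{\mathcal L}$ be arbitrary Laplacians, and let $0,\hat\lambda_2,\dots,\hat\lambda_N$ be the eigenvalues of $\mathcal L$, repeated according to multiplicity. Suppose that one of the following conditions holds:*

*i) for each $\mu\in\bigcap_{i=2}^N\sigma(A-\hat\lambda_iB)$ there is $\epsilon\in\mathbb R$ with $\mu\notin\sigma(A-\epsilon B)$;*

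*ii) $\bigcap_{i=2}^N\sigma(A-\hat\lambda_iB)=\emptyset$;*

*iii) $B$ is nonsingular.*

*Then discernibility modulo synchronization is equivalent to dynamical discernibility.*

*Proof.* A network-invariant mode would belong to the intersection and to every $\sigma(A-\epsilon B)$, which contradicts both i) and ii). Under iii), the coefficient of $s^n$ in $\det(A-sB-\mu I_n)$ is $\det(-B)\neq0$. In each case Assumption 1 holds. ∎

Conversely, Assumption 1 implies i), because a nonzero polynomial cannot vanish on all of $\mathbb R$.

**Remark 5.** The idea of moving the spectrum of $A-sB$ away from the modes of the network is taken from [2], where a single value of $s$ is fixed and used in a PBH test. The use of the Cayley–Hamilton theorem in (5) is the classical uniqueness argument for Sylvester equations with disjoint spectra [5, Section 2.4.4]. What we add is the multiplier $D(s)$, with $s$ kept variable. It cancels the coupling term, and its coefficients are the very matrices that define dynamical discernibility. In this way it replaces the chain formed by Propositions 6, 8 and 16, Theorem 17, Corollaries 9 and 19 and Lemmas 14, 25 and 26 of [2].

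## 4 Discernibility in the presence of network-invariant modes

When Assumption 1 fails, one more integer is needed. If $\mu$ is a network-invariant mode, then $A-sB-\mu I_n$ has rank at most $n-1$ over $\mathbb C(s)$. By Cramer's rule there is a nonzero polynomial vector $z(s)\in\mathbb C[s]^n$, of degree at most $n-1$, such that

$$(A-sB-\mu I_n)z(s)=0.\tag{6}$$

Conversely, a nonzero polynomial solution of (6) forces $\mu$ to be network-invariant. Let $\kappa$ be the least degree of such a solution, over all $\mu\in\mathbb C$. It is the smallest of the column minimal indices, in the sense of Kronecker, of these singular pencils [3, Chapter XII]. Thus $\kappa\le n-1$ if Assumption 1 fails, and we set $\kappa:=\infty$ if it holds.

Let $\Delta:=\mathcal L-\bar{\mathcal L}$, $\mathcal I_\infty:=\mathcal I(\mathcal L,\bar{\mathcal L})$ and, for $k\in\mathbb Z_+$,

$$\mathcal I_k:=\{u\in\mathbb R^N:\ \mathcal L^\ell u=\bar{\mathcal L}^\ell u,\ \forall\ell\in[0,k]\}=\bigcap_{\ell=0}^{k-1}\ker(\Delta\mathcal L^\ell).\tag{7}$$

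The second equality holds because $\mathcal L^\ell u=\bar{\mathcal L}^\ell u$ implies $\mathcal L^{\ell+1}u-\bar{\mathcal L}^{\ell+1}u=\Delta\mathcal L^\ell u$. The next result says that the consensus model must reveal the change within $\kappa$ steps.

**Theorem 6.** *For arbitrary $A,B$ and arbitrary Laplacians $\mathcal L,\bar{\mathcal L}$, the systems (1) and (2) are discernible modulo synchronization if and only if $\mathcal I_\kappa=\operatorname{span}(\mathbf 1_N)$.*

*Proof.* By Theorem 3 we may assume $\kappa<\infty$. We call a complex vector indiscernible, or synchronized, when its real and imaginary parts are. The derivation of (5) did not use Assumption 1, and (5) extends by linearity to complex indiscernible vectors and complex polynomials.

*Necessity:* Suppose that $u\in\mathcal I_\kappa\setminus\operatorname{span}(\mathbf 1_N)$. Let $z(s)=\sum_{\ell=0}^\kappa s^\ell z_\ell\ne0$ solve (6), and set

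$$x:=\sum_{\ell=0}^\kappa\mathcal L^\ell u\otimes z_\ell=\sum_{\ell=0}^\kappa\bar{\mathcal L}^\ell u\otimes z_\ell.\tag{8}$$

Equation (6) says that $(A-\mu I_n)z_\ell=Bz_{\ell-1}$ for $\ell\in[0,\kappa+1]$, where $z_{-1}=z_{\kappa+1}=0$. The two expressions in (8) then give $\Phi x=\mu x$ and $\bar\Phi x=\mu x$, so $x$ is indiscernible.

The slices of $x$ are $\zeta_h(\mathcal L)u$, where $\zeta_1,\dots,\zeta_n$ are the entries of $z$. These polynomials have no common factor, since $\kappa$ is minimal. Hence $\sum_ha_h\zeta_h=1$ for suitable polynomials $a_h$. If $x$ were synchronized, then $u=\sum_ha_h(\mathcal L)\zeta_h(\mathcal L)u$ would be a multiple of $\mathbf 1_N$. So $x$ is not synchronized.

*Sufficiency:* Let $\mathcal I_\kappa=\operatorname{span}(\mathbf 1_N)$, which forces $\kappa\ge1$, and suppose that some indiscernible state is not synchronized. The indiscernible subspace and the synchronized subspace are both $\Phi$-invariant, and the map induced by $\Phi$ on their quotient has a complex eigenvector. So there are $\mu\in\mathbb C$ and an indiscernible, non-synchronized $x$ such that $(\Phi-\mu I)x$ is synchronized. Since $D(s)\mathbf 1_N=0$, identity (5) with $p(\xi)=\xi-\mu$ gives, for large $s$,

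$$\big(D(s)\otimes(A-sB-\mu I_n)\big)x=0.\tag{9}$$

The matrix $\Delta\mathcal L^\kappa$ vanishes on $\mathcal I_\kappa$. By (7), there are then $N\times N$ matrices $Q_0,\dots,Q_\kappa$, with $Q_\kappa=I_N$, such that $\sum_{\ell=0}^\kappa Q_\ell\Delta\mathcal L^\ell=0$. Set $Q(s):=\sum_\ell s^\ell Q_\ell$. As $(sI_N-\bar{\mathcal L})D(s)=\Delta(sI_N-\mathcal L)^{-1}$, the matrix

$$P(s):=Q(s)(sI_N-\bar{\mathcal L})D(s)=\sum_{\ell=0}^\kappa Q_\ell\Delta\,(s^\ell I_N-\mathcal L^\ell)(sI_N-\mathcal L)^{-1}$$

is a polynomial of degree less than $\kappa$. By (9), each of the $N$ consecutive blocks of length $n$ of $(P(s)\otimes I_n)x$ solves (6). These blocks are therefore zero, by the minimality of $\kappa$.

Since $Q(s)(sI_N-\bar{\mathcal L})$ is nonsingular for large $s$, we obtain $(D(s)\otimes I_n)x=0$ for large $s$. By (4), the real and imaginary parts of every slice of $x$ lie in $\mathcal I_\infty\subseteq\mathcal I_\kappa=\operatorname{span}(\mathbf 1_N)$. So $x$ is synchronized, a contradiction. ∎

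Theorem 6 is an observability statement for a homogeneous network, in the spirit of [8, 9]. We make no priority claim for its controllability counterpart.

**Remark 7.** For completeness we recall the other general criterion, [2, Theorem 17], which is a change of basis. As in (7), $\mathcal I(\Phi,\bar\Phi)$ is the unobservable subspace of $(\Phi,\Delta\otimes B)$. Suppose that $T^{-1}\mathcal LT=\operatorname{diag}(0,J')$ and $Te_1=\mathbf 1_N$, so that $\Delta T=[\,0\ \ W'\,]$. In the basis $T\otimes I_n$ the pair becomes

$$\big(\operatorname{diag}(A,\ I_{N-1}\otimes A-J'\otimes B),\ [\,0\ \ W'\otimes B\,]\big),$$

and the synchronized states occupy the first $n$ coordinates. Discernibility modulo synchronization is thus equivalent to the observability of $(I_{N-1}\otimes A-J'\otimes B,\ W'\otimes B)$. This is the argument of [2]. Theorem 6 replaces that test with one in which the agents and the graphs are examined separately.

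### 4.1 Modification of a single edge

Suppose that the weight of the edge $(j,i)$ is changed, possibly to zero. For both directed and undirected graphs we then have $\Delta=bc^\top$, with $c=e_i-e_j$ and $b\neq0$.

**Corollary 8.** *For a change in the weight of a single edge, the systems (1) and (2) are discernible modulo synchronization if and only if the change is dynamically discernible and $\kappa\ge N-1$. When $N\ge n+1$, the condition $\kappa\ge N-1$ is equivalent to Assumption 1.*

*Proof.* Since $\mathcal I_\infty\subseteq\mathcal I_\kappa$, dynamical discernibility is necessary by Theorem 6. Assume that it holds. By (7), the rows $c^\top,c^\top\mathcal L,\dots$ span a space of dimension $N-1$. Once one of these rows depends on its predecessors, so do all the later ones. Hence $\dim\mathcal I_k=\max\{N-k,1\}$, and the condition of Theorem 6 becomes $\kappa\ge N-1$. The last claim holds because a finite $\kappa$ is at most $n-1$. ∎

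This contains [2, Proposition 24]. There the graph is undirected and connected, the change is dynamically discernible, the Laplacian eigenvalues are distinct and $N\ge n+2$. The criterion is that no $\mu$ belong to more than $n$ of the spectra $\sigma(A-\hat\lambda_iB)$, $i\in[2,N]$. This is equivalent to Assumption 1, because a network-invariant mode belongs to all $N-1>n$ of them and any other $\mu$ belongs to at most $n$.

**Example 1.** Consider the directed path $1\to2\to3$ and the removal of the edge $(2,3)$:

$$\mathcal L=\begin{bmatrix}0&0&0\\-1&1&0\\0&-1&1\end{bmatrix},\qquad\bar{\mathcal L}=\begin{bmatrix}0&0&0\\-1&1&0\\0&0&0\end{bmatrix}.$$

The matrix $\mathcal L$ is not diagonalizable. Here $\mathcal I_1=\{u:[u]_2=[u]_3\}$ and $\mathcal I_2=\operatorname{span}(\mathbf 1_3)$, so the change is dynamically discernible. For the agents

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\1&0\end{bmatrix},$$

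we have $\det(A-sB-\mu I_2)=s+(1-\mu)^2$. Assumption 1 holds, and Theorem 3 gives discernibility modulo synchronization.

Now take the agents of [2, Example 3],

$$A=\begin{bmatrix}1&1\\0&1/2\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$

The only network-invariant mode is $\mu=1/2$, with $z(s)=[\,1\ \ \ s-1/2\,]^\top$ and $\kappa=1$. By Theorem 6 the systems are not discernible modulo synchronization. Indeed, (8) with $u=e_1$ gives $x=[\,1\ \ {-1/2}\ \ 0\ \ {-1}\ \ 0\ \ 0\,]^\top$, and $\Phi x=\bar\Phi x=x/2$.

If both edges are removed instead, then $\mathcal I_1=\ker\mathcal L=\operatorname{span}(\mathbf 1_3)$. In this case the systems are discernible modulo synchronization despite the network-invariant mode.

## 5 Conclusions

We showed that, when $(A,B)$ has no network-invariant mode, the indiscernible subspace of a homogeneous MAS is the tensor product of that of the consensus model with the state space of one agent. This gives a short proof of the equivalence theorem of [2] and extends it to all directed graphs. When network-invariant modes are present, discernibility modulo synchronization holds exactly when the consensus model reveals the change, from every non-consensus state, within $\kappa$ steps.

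The argument uses the fact that the two networks share their entire state trajectory. It does not cover partial state measurements or heterogeneous agents, which are natural directions for further work.

## References

[1] G. Battistelli and P. Tesi. Detecting topology variations in networks of linear dynamical systems. *IEEE Transactions on Control of Network Systems*, 5(3), 2018.

[2] G. Fattore and M. E. Valcher. On the discernibility of topology changes in networked LTI systems. arXiv:2610.33304, 2026.

[3] F. R. Gantmacher. *The Theory of Matrices*, Vol. 2. Chelsea, 1959.

[4] Y. Hao, Q. Wang, Z. Duan, and G. Chen. Discernibility of topological variations for networked LTI systems. *IEEE Transactions on Automatic Control*, 68(1), 2023.

[5] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

[6] G. Parlangeli and M. E. Valcher. On the detection and identification of edge disconnections in a multi-agent consensus network. arXiv:2101.06728, 2021.

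[7] S. Roy and M. Xue. Comment on "Detecting topology variations in networks of linear dynamical systems". *IEEE Transactions on Control of Network Systems*, 2020. arXiv:1810.02450.

[8] J. Trumpf and H. L. Trentelman. Controllability and stabilizability of networks of linear systems. *IEEE Transactions on Automatic Control*, 64(8), 2019.

[9] M. Xue and S. Roy. Modal barriers to controllability in networks with linearly-coupled homogeneous subsystems. arXiv:1805.01995, 2018.
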